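# ON STRONG UNDERRELAXATION IN ENTROPY MAXIMIZATION WITH INCONSISTENT LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The entropy of a vector $x\in\mathbf R^n_+$ is

$$\operatorname{ent}x=-\sum_{j=1}^n x_j\log x_j\qquad(0\log0=0).\tag{1}$$

We consider its maximization under $m$ constraints, each having one of the forms

$$\langle a^i,x\rangle\le b_i,\qquad \langle a^i,x\rangle\ge b_i,\qquad \langle a^i,x\rangle=b_i,\tag{2}$$

where $a^i\in[0,1]^n\setminus\{0\}$ and $b_i>0$. Such a list of constraints, with repetitions allowed, is called a *system*. We do not assume that it has a nonnegative solution. When the $b_i$ are measurements, as in tomography, it usually has none.

The two classical row-action methods for this problem are Bregman's method [2], which solves a nonlinear equation at every step, and MART [14], which uses an explicit formula. Censor, De Pierro, Elfving, Herman and Iusem [6] recognized that formula as the first secant approximation to the root of Bregman's equation. They extended MART to inequalities and proved that on feasible systems it has the same limit as Bregman's method. They ended by asking how these algorithms behave on infeasible systems.

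One of their models was the theorem of Censor, Eggermont and Gordon [7] on Kaczmarz's method: its limit cycles shrink to a weighted least squares solution as the relaxation parameter tends to zero. The later literature is surveyed in [9], and [10] shows that the analogous statement fails for general convex sets. For entropy, Byrne [4] found the limit of the simultaneous version of MART on inconsistent equations, and in [5] he studied the limit cycles observed in its block versions. Cyclic convergence is known for the scaling of a matrix to two margins [13]. Diminishing relaxation is used in the related likelihood method of Browne and De Pierro [3]. We know of no published counterpart of [7] for MART with inequalities, or for Bregman's entropy method with a general matrix.

We answer the question of [6] for cyclic control and small relaxation parameters. We do so for a whole class of *step rules*, defined in Section 2 by conditions of smoothness, locality and monotonicity. The class contains MART, Bregman's method and the secant iterations between them. A rule is of *MART type* if, to first order in the relaxation parameter, its step depends on $x$ only through $\langle a^i,x\rangle$. There are exactly two kinds of behavior.

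* **Rules of MART type converge** (Section 3). On every system, each sufficiently small constant relaxation parameter $\alpha$ leads to a limit cycle. The cycle lies within $O(\alpha)$ of the maximum entropy solution for the nearest feasible right-hand side. Small parameters that tend to zero and have divergent sum lead to that solution itself. No rank or nondegeneracy assumption is needed.
* **Every other rule can imitate any vector field** (Section 4). Given a continuous field on a cube, there is a system on which the first few unknowns follow it, to any prescribed accuracy, for as long as they stay in the cube. This holds for all sufficiently small relaxation parameters with divergent sum. In particular, there are systems on which no such parameters make the sweeps converge.

Bregman's method is of the second kind. Its bad systems, which are large and specially constructed, can be chosen arbitrarily close to consistent. The rule obtained from MART by taking one more secant step is also of the second kind. In fact, among the rules that relax an approximate root of Bregman's equation and are exact on zero-one rows, only MART always converges under strong underrelaxation.

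Section 3 uses the duality gap of [6] and [11], together with an error bound in the spirit of Luo and Tseng [19]. Section 4 belongs to a tradition of realizing arbitrary dynamics in a restricted model; see Smale [21] for competing species and [1] for learning in games. Its last step adapts an idea from the theory of neural networks [12], [18]. Section 5 contains the conclusions, and two technical proofs are given in the Appendix.

## 2. Step rules for entropy maximization

Let $A$ be the matrix with rows $a^i$. For the three forms in (2), put respectively

$$Z_i=[0,\infty),\ (-\infty,0],\ \mathbf R,\qquad W_i=[0,\infty),\ (-\infty,0],\ \{0\}.$$

Let $Z=\prod Z_i$ and $W=\prod W_i$, so that the system reads $b-Ax\in W$. Exponentials, logarithms and the product $\circ$ act componentwise, and $\mathbf 1$ is the vector of ones. We write $f=-\operatorname{ent}$ and

$$x(z)=\exp(-\mathbf 1-A^Tz),\qquad D(y,x)=\sum_j\Big(y_j\log\frac{y_j}{x_j}-y_j+x_j\Big).$$

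**Iteration scheme.** Start from $z^0\in Z$ and $x^0=x(z^0)$. Sweep $k$ visits the rows $1,\dots,m$ in turn, with a relaxation parameter $\alpha_k\in(0,1]$. At row $i$ it computes from the current $x$ and $z$

$$c=\alpha_k\,\varphi(x,a^i,b_i,\alpha_k),\qquad d=z_i-P_{Z_i}(z_i-c),\tag{3}$$

where $P_{Z_i}$ is the nearest point map, and then makes the replacements

$$z_i\leftarrow z_i-d,\qquad x\leftarrow x\circ\exp(da^i).\tag{4}$$

We denote by $x^k,z^k$ the vectors at the beginning of sweep $k$. At all times $z\in Z$ and $x=x(z)$. This is the scheme of [6], with its nonpositive rows multiplied by $-1$.

A visit is *truncated* if $d\ne c$. In that case the row is an inequality, $c\in Z_i$, and $d=z_i$ lies between $0$ and $c$.

The function $\varphi$ is a *step rule* if it is defined for all $n$, all $a\in[0,1]^n\setminus\{0\}$ and all $b>0$, and has the following properties.

**(R1)** It is continuously differentiable in $(x,\alpha)$ on $\{x\ge0:\langle a,x\rangle>0\}\times[0,1]$. It depends on $x$ and $a$ only through the list of pairs $(x_j,a_j)$ with $a_j>0$.

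**(R2)** It has the sign of $b-\langle a,x\rangle$.

**(R3)** With $\varphi_0(x,a,b)=\varphi(x,a,b,0)$, the function $t\mapsto\varphi_0(tx,a,b)$ has a negative derivative on $(0,\infty)$ and tends to $+\infty$ as $t\downarrow0$.

The rule is of *MART type* if, for all $a$ and $b$, the function $\varphi_0(\cdot,a,b)$ depends only on $\langle a,x\rangle$.

For the examples, put

$$s=\langle a,x\rangle,\qquad q=\sum_j a_j^2x_j,\qquad \Psi(c)=\sum_j a_jx_j\exp(ca_j).$$

Bregman's equation is $\Psi(c)=b$; call its root $c_\infty$. Repeating the secant step of [6], with the same fixed end point, gives

$$c_0=0,\qquad c_{\nu+1}=c_\nu+\log\frac b{\Psi(c_\nu)}.\tag{5}$$

| Rule | Step $c$ | $\varphi_0$ | MART type |
|---|---|---|---|
| MART [6, (13)] | $\alpha\log(b/s)$ | $\log(b/s)$ | yes |
| Second version of MART [6, (52)] | $\log(1-\alpha+\alpha b/s)$ | $b/s-1$ | yes |
| Underrelaxed Bregman method [11] | root of $\Psi(c)=\alpha b+(1-\alpha)s$ | $(b-s)/q$ | no |
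| Relaxed Bregman parameter (cf. [8]) | $\alpha c_\infty$ | $c_\infty$ | no |
| $\nu\ge2$ secant steps | $\alpha c_\nu$ | $c_\nu$ | no |

All five functions $\varphi$ are real-analytic in $(x,\alpha)$, by their formulas or by the implicit function theorem. Properties (R2) and (R3) are clear for the first four. For the last, replace $x$ by $tx$ and differentiate (5) with respect to $\log t$:

$$c'_{\nu+1}=\big(1-\Psi'(c_\nu)/\Psi(c_\nu)\big)c'_\nu-1\le-1,$$

because $0<\Psi'\le\Psi$. Since $c_\nu=0$ when $s=b$, both properties follow.

For a rule of MART type, the derivative of $\varphi_0(tx,a,b)$ at $t=1$ is constant on the hyperplane $s=b$. For the two Bregman rules it equals $-b/q$ there, and for the last rule it equals $-\sum_{l=0}^{\nu-1}(1-q/b)^l$. Neither is constant if $a$ has two different nonzero entries. This justifies the last column.

## 3. Convergence for rules of MART type

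In this section we fix a system and a rule of MART type, and write $\varphi_0(x,a^i,b_i)=g_i(\langle a^i,x\rangle)$. Then $g_i\in C^1(0,\infty)$, $g_i'<0$, $g_i(b_i)=0$ and $g_i(0+)=+\infty$.

The right-hand sides for which the system is feasible form the polyhedral cone $K=A\mathbf R^n_++W$. For $\beta\in K$, let $X(\beta)$ be the maximizer of $\operatorname{ent}x$ subject to $x\ge0$ and $\beta-Ax\in W$. The distance of a positive vector $\beta$ from the data is measured by

$$\Delta(\beta)=\sum_i\int_{\beta_i}^{b_i}g_i(t)\,dt.\tag{6}$$

For MART this is $D(\beta,b)$, and for its second version it is $D(b,\beta)$.

Call $(\beta,\rho)$ a *complementary pair* if $\beta\in K$ and $\langle\rho,\beta'-\beta\rangle\ge0$ for all $\beta'\in K$. Since $K$ is a cone, the last condition is equivalent to

$$\rho\in Z,\qquad A^T\rho\ge0,\qquad\langle\rho,\beta\rangle=0.\tag{7}$$

LEMMA 1. *The function $\Delta$ has a unique minimizer $b^*$ among the positive vectors of $K$. With $\rho_i^*=-g_i(b_i^*)$, the pair $(b^*,\rho^*)$ is complementary.*

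*Proof.* The lower semicontinuous extension of $\Delta$ to $\mathbf R^m_+$ is strictly convex and coercive, and $K$ contains the positive vector $A\mathbf 1$. So there is a unique minimizer on $K\cap\mathbf R^m_+$. It has no zero component: since $g_i(0+)=+\infty$, a short move towards $A\mathbf 1$ would otherwise decrease $\Delta$. Complementarity is the first order optimality condition. ∎

Put $x^*=X(b^*)$. If the system is feasible, then $b^*=b$ and $x^*$ is its maximum entropy solution.

The next lemma is related to the proximity theorems for separable convex programs [16]. It holds up to the boundary of $K$, where Lagrange multipliers need not exist.

LEMMA 2. *The map $X$ is Lipschitz continuous on $K$.*

*Proof.* If

$$z\in Z,\qquad w=\beta-Ax(z)\in W,\qquad z_iw_i=0\quad\text{for all }i,\tag{8}$$

then $x(z)=X(\beta)$, since these are the Kuhn–Tucker conditions. Conversely, such a $z$ exists whenever the system with right-hand side $\beta$ has a positive solution [20, Theorem 28.2].

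Let $(\beta,z,w)$ and $(\beta',z',w')$ satisfy (8), and put $x=x(z)$, $x'=x(z')$. Let $P$ be the cone of vectors $(u,v)$ each of whose components is zero or has the sign of the corresponding component of $(x-x',w-w')$. By Hoffman's lemma [17], the distance to the solution set of a solvable linear system of equations and inequalities is at most a constant times the residual. Since $A(x-x')+(w-w')=\beta-\beta'$, there is $(u,v)\in P$ with

$$Au+v=0,\qquad \|x-x'-u\|\le\chi\|\beta-\beta'\|.$$

There are finitely many possible cones $P$, so $\chi$ can be taken to depend only on $A$. Now

$$0=\langle z'-z,Au+v\rangle=\sum_ju_j(\log x_j-\log x_j')+\sum_iv_i(z_i'-z_i).$$

The terms of the second sum are nonnegative, because $(w_i-w_i')(z_i'-z_i)=w_iz_i'+w_i'z_i\ge0$. A term of the first sum is positive unless $u_j=0$. Hence $u=0$ and $\|x-x'\|\le\chi\|\beta-\beta'\|$.

For arbitrary $\beta\in K$ and $t>0$, the right-hand side $\beta+tA\mathbf 1$ admits the positive solution $X(\beta)+t\mathbf 1$. By the estimate just proved, $X(\beta+tA\mathbf 1)$ has a limit as $t\downarrow0$. The limit is feasible for $\beta$ and has entropy at least $\operatorname{ent}X(\beta)$, so it equals $X(\beta)$. The estimate therefore extends to all of $K$. ∎

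For $\beta\in K$ and $z\in Z$, the duality gap is

$$E_\beta(z)=f(X(\beta))+\langle\mathbf 1,x(z)\rangle+\langle z,\beta\rangle=D(X(\beta),x(z))+\langle z,\beta-AX(\beta)\rangle.\tag{9}$$

Both terms of the last expression are nonnegative. We abbreviate $E_{b^*}$ to $E$.

As an example in [6] shows, $\langle a^i,x^k\rangle$ may tend to zero, where $g_i$ is singular. We first remove this singularity. Fix a bounded set $B\subset Z$ of starting vectors and let $\bar E=\max\{2,\sup_BE\}$. By (9) there is an $M$, larger than all $b_i$ and $b_i^*$, such that $E(z)\le\bar E$ implies $\|x(z)\|_1\le M$. Choose $s_0>0$ smaller than all $b_i^*$ and all $\langle a^i,x(z)\rangle$ with $z\in B$, and so small that

$$a^i_j\,g_i(4s_0)\ge1+\sum_l|g_l(2M)|\qquad\text{whenever }a^i_j>0.\tag{10}$$

Call $z\in Z$ *regular* if $E(z)\le\bar E$ and, for every $i$,

$$\langle a^i,x(z)\rangle\ge s_0,\quad\text{or row }i\text{ has the form }\le\text{ and }z_i=0.\tag{11}$$

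Every $z\in B$ is regular.

Let $\tilde g_i\in C^1(\mathbf R)$ agree with $g_i$ on $[s_0/2,2M]$ and have its derivative between two negative constants. Let $\zeta\in C^1(\mathbf R)$ vanish for $s\le s_0/4$ and equal $1$ for $s\ge s_0/2$. With $s=\langle a^i,x\rangle$, put

$$\tilde\varphi_i(x,\alpha)=\tilde g_i(s)+\zeta(s)\big(\varphi(x,a^i,b_i,\alpha)-g_i(s)\big).$$

This function is continuously differentiable on all of $\mathbf R^n_+\times[0,1]$.

In the rest of this section, $C$ and $\mu$ denote positive constants. They, and the meaning of "small $\alpha$", depend only on the system, the rule and $B$.

LEMMA 3. *For small $\alpha$, a sweep from a regular $z$ is unchanged if $\varphi$ is replaced by the functions $\tilde\varphi_i$. All its steps satisfy $|d|\le C\alpha$, and its result satisfies* (11).

The proof is in the Appendix.

Consider such a sweep from $z$ to $z^+$. Put $x=x(z)$ and denote the step $d$ at row $i$ by $\alpha v_i$, so that $z^+=z-\alpha v$. The number $c$ computed at row $i$ is $\alpha\tilde g_i(\sigma_i)$, where

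$$\sigma_i=\langle a^i,x\rangle+\omega_i(x,v,\alpha),\qquad \omega_i(x,v,\alpha)=\tilde g_i^{-1}\Big(\tilde\varphi_i\Big(x\circ\exp\Big(\alpha\sum_{l<i}v_la^l\Big),\alpha\Big)\Big)-\langle a^i,x\rangle.$$

The function $\omega_i$ is continuously differentiable, involves only the components $v_1,\dots,v_{i-1}$ of $v$, and vanishes for $\alpha=0$. Hence, on bounded sets, $\omega=O(\alpha)$, and the Lipschitz constant of $\omega$ in $(x,v)$ tends to zero with $\alpha$.

LEMMA 4. *Let $(\beta,\rho)$ be a complementary pair with $\|\rho-\rho^*\|\le1$, and let $t_i=\tilde g_i^{-1}(-\rho_i)$. For a sweep from a regular $z$ with small $\alpha$, put*

$$r=v+\rho,\qquad h=\omega(x,v,\alpha)-(t-\beta).$$

*Then*

$$E_\beta(z^+)\le E_\beta(z)-\alpha\big(\mu\|r\|^2-C\|h\|^2\big),\tag{12}$$

$$\|x-X(\beta)\|\le C(\|r\|+\|h\|),\tag{13}$$

*and, for every row whose visit is not truncated,*

$$|\langle a^i,x\rangle-\beta_i|\le C(\|r\|+\|h\|).\tag{14}$$

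*Proof.* Note that $Ax-\beta=\sigma-t-h$.

If the visit to row $i$ is not truncated, then $r_i=\tilde g_i(\sigma_i)-\tilde g_i(t_i)$. Thus $|\sigma_i-t_i|\le C|r_i|$, which gives (14).

If it is truncated, then $v_i$, $\tilde g_i(\sigma_i)$ and $\rho_i$ all lie in the half-line $Z_i=W_i$, and $v_i$ lies between $0$ and $\tilde g_i(\sigma_i)$. Therefore $r_i$ lies between $0$ and $\tilde g_i(\sigma_i)-\tilde g_i(t_i)$, and

$$t_i-\sigma_i\in W_i,\qquad |z_i|=\alpha|v_i|\le\alpha|r_i|.\tag{15}$$

In both cases $r_i(\sigma_i-t_i)\le-3\mu r_i^2$ for a suitable $\mu$, since $\tilde g_i$ is decreasing and Lipschitz continuous.

By (7) we have $x(z^+)\le x\circ\exp(\alpha A^Tr)$ and $\langle z^+-z,\beta\rangle=-\alpha\langle r,\beta\rangle$. As $x$ and $r$ are bounded, (9) yields

$$E_\beta(z^+)-E_\beta(z)\le\alpha\langle r,Ax-\beta\rangle+C\alpha^2\|r\|^2\le-3\mu\alpha\|r\|^2+\alpha\|r\|\|h\|+C\alpha^2\|r\|^2.$$

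This implies (12) for small $\alpha$.

To prove (13), define $\hat z_i=0$ and $\hat w_i=t_i-\sigma_i$ for the truncated rows, and $\hat z_i=z_i$ and $\hat w_i=0$ for the others. Put $\hat x=x(\hat z)$ and $\hat\beta=A\hat x+\hat w$. By (15) and (8), $\|\hat x-x\|\le C\|r\|$ and $\hat x=X(\hat\beta)$. Moreover,

$$\hat\beta-\beta=A(\hat x-x)+(\sigma-t+\hat w)-h.$$

The $i$th component of the middle term is zero for a truncated row and is at most $C|r_i|$ in absolute value otherwise. Lemma 2 now gives (13). ∎

THEOREM 1. *Consider a rule of MART type, any system* (2), *and a bounded set $B\subset Z$. There are $\bar\alpha>0$ and $C$ such that the following holds for all $z^0\in B$.*

(a) *If $\alpha_k=\alpha\le\bar\alpha$ for all $k$, then for each $i$ the iterates produced at row $i$ converge as $k\to\infty$. The $m$ limits do not depend on $z^0\in B$, and they lie within $C\alpha$ of $x^*$.*

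(b) *If $\alpha_k\le\bar\alpha$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then $x^k\to x^*$.*

*Proof.* First apply Lemma 4 to $(b^*,\rho^*)$. Here $t=b^*$, so $\|h\|\le C\alpha$ and

$$E(z^+)\le E(z)+C\alpha^3.\tag{16}$$

We claim that for each $\varepsilon>0$ there is a $\delta>0$ such that, for regular $z$,

$$E(z)\ge\varepsilon\ \text{ and }\ \alpha\le\delta\quad\text{imply}\quad E(z^+)\le E(z)-\delta\alpha.\tag{17}$$

Otherwise (12) provides a sequence of sweeps with $E(z)\ge\varepsilon$, $\alpha\to0$ and $r\to0$. By (13), $x\to x^*$, and so $D(x^*,x)\to0$. By (14), every row with $\langle a^i,x^*\rangle\ne b_i^*$ is eventually truncated, so that $z_i\to0$ by (15). Then (9) gives $E(z)\to0$, a contradiction.

Lemma 3, (16), and (17) with $\varepsilon=1$ show by induction that all $z^k$ are regular if $\bar\alpha$ is small. Under the assumptions of (b), (16) and (17) give $\limsup E(z^k)\le\varepsilon$ for every $\varepsilon>0$. Hence $D(x^*,x^k)\to0$, which proves (b).

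For (a) we construct a complementary pair adapted to $\alpha$. On $K_1=\{\beta\in K:\|\beta-b^*\|\le1\}$ define $\rho(\beta)$, one component after another, by

$$\rho_i=-\tilde g_i\big(\beta_i+\omega_i(X(\beta),-\rho,\alpha)\big),\qquad i=1,\dots,m.\tag{18}$$

This map is continuous, and $\rho_i(\beta)=-\tilde g_i(\beta_i)+O(\alpha)$ uniformly on $K_1$. The variational inequality of a continuous map on a nonempty compact convex set has a solution [15]. So there is $\beta\in K_1$ with

$$\langle\rho(\beta),\beta'-\beta\rangle\ge0\qquad\text{for all }\beta'\in K_1.$$

Taking $\beta'=b^*$ and using Lemma 1, we get $\langle\rho(\beta)-\rho^*,\beta-b^*\rangle\le0$. The derivatives of the $-\tilde g_i$ have a positive lower bound, so $\|\beta-b^*\|\le C\alpha$. For small $\alpha$ the restriction to $K_1$ is therefore inactive. Thus $\beta$ and $\rho=\rho(\beta)$ form a complementary pair, and $\|\rho-\rho^*\|\le C\alpha$.

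Apply Lemma 4 to this pair. By (18), $h=\omega(x,v,\alpha)-\omega(X(\beta),-\rho,\alpha)$. Together with (13) this gives

$$\|h\|\le\epsilon(\alpha)\big(\|x-X(\beta)\|+\|r\|\big)\le C\epsilon(\alpha)(\|r\|+\|h\|),$$

where $\epsilon(\alpha)\to0$ as $\alpha\to0$. For small $\alpha$ we obtain $\|h\|\le2C\epsilon(\alpha)\|r\|$, and (12) becomes

$$E_\beta(z^{k+1})\le E_\beta(z^k)-\tfrac12\mu\alpha\|r^k\|^2.$$

Since $E_\beta\ge0$, it follows that $r^k\to0$ and $h^k\to0$. Hence $v^k\to-\rho$ and, by (13), $x^k\to X(\beta)$. The iterates produced at row $i$ converge to $X(\beta)\circ\exp(-\alpha\sum_{l\le i}\rho_la^l)$. By Lemma 2 this point lies within $C\alpha$ of $x^*$. ∎

For equations, the point $x^*$ of MART has the largest entropy among the minimizers of $D(Ax,b)$. For the second version of MART it has the largest entropy among the minimizers of $D(b,Ax)$, which are the Poisson maximum likelihood estimates.

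## 4. The behavior of all other rules

Let $I=[-1,1]$. We say that a rule *simulates* a continuous field $F:I^p\to\mathbf R^p$ if, for every $\eta\in(0,1)$, there are a system with $n\ge p$ unknowns and numbers $\kappa,\bar\alpha>0$ with the following property. Whenever

$$z^0=0,\qquad 0<\alpha_k\le\bar\alpha,\qquad\sum_k\alpha_k=\infty,\tag{19}$$

there are an index $k_0$ and vectors $u^k\in\mathbf R^p$, $k\ge k_0$, such that $\|u^{k_0}\|\le\eta$ and

$$\|(x^k_1-2,\dots,x^k_p-2)-u^k\|\le\eta,\qquad\|u^{k+1}-u^k-\kappa\alpha_kF(u^k)\|\le\eta\kappa\alpha_k\tag{20}$$

as long as $u^{k_0},\dots,u^k\in I^p$. We require that this can be achieved both by a system of equations and by a system of inequalities. In words, after a transient the first $p$ unknowns carry out Euler's method for $\dot u=F(u)$, with an error of at most $\eta$ in the field.

Until the end of the proof of Theorem 2, fix a rule that is not of MART type. By (R1) there are $a\in(0,1]^{n_0}$ and $b>0$ for which $\gamma(y)=\varphi_0(y,a,b)$ is not a function of $\langle a,y\rangle$. The sets $\{y>0:\langle a,y\rangle=s\}$ are convex, so there are $\xi>0$ and a suitably scaled direction $h$ with

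$$\langle a,h\rangle=0,\qquad\langle\nabla\gamma(\xi),h\rangle=\tfrac12.\tag{21}$$

By (R2), $\langle a,\xi\rangle\ne b$. Thus $\xi$ belongs to a set

$$\Omega=\{y>0:\langle a,y\rangle\in T\},$$

where $T$ is an open interval having $b$ as an end point. If $\gamma$ is real-analytic, then $\langle\nabla\gamma,h\rangle$ vanishes on no open set, and we may choose $\xi$ and rescale $h$ so that $T$ is as short as we please.

Let $L:\mathbf R^p\to\mathbf R^{n_0}$ be an affine map with linear part $L'$ and with $L(I^p)\subset\Omega$. We associate with it the field

$$F_L(u)=\gamma(L(u))\,L'^Ta.$$

Let $\mathcal F_p$ be the closure, in the uniform norm on $I^p$, of the set of nonnegative combinations of these fields.

LEMMA 5. *The rule simulates every $F\in\mathcal F_p$. In each system used there is a positive vector at which every row either holds with equality, or has right-hand side $b$ and left-hand side in $T$.*

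*Proof.* Simulation is preserved by uniform limits and, after a change of $\kappa$, by positive multiples. Approximating the coefficients by rationals, we may assume that $F=\sum_lF_{L_l}$ is a finite sum, with repetitions allowed. Given $\eta$, we shall choose constants $R,\delta,J,\bar\alpha$, in this order.

*The unknowns.* For an integer $R\ge3$, let $Y:\mathbf R^p\to\mathbf R^n$ be the affine map whose components are

* the numbers $2+u_1,\dots,2+u_p$;
* the blocks $L_l(u)$;
* a constant minus the sum of all the preceding components, the constant being chosen to make this component positive on $I^p$;
* for each $j$, $R^3$ copies of $e^{-1}+u_j/R$ and $R^3$ copies of $e^{-1}-u_j/R$.

Then $Y>0$ on $I^p$, the linear part $Y'$ is injective, and $Y'^T\mathbf 1=0$. Put $\Phi(u)=f(Y(u))$. As $R\to\infty$,

$$\nabla^2\Phi(u)=2eR\,\mathrm{Id}+O(1)\ \text{ on }I^p,\qquad\nabla\Phi(0)=O(1).$$

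Put $\kappa=1/(2eR)$. Fix $R$ so large that the minimizer of $\Phi$ has norm at most $\eta/2$ and

$$\|\kappa^{-1}\nabla^2\Phi(u)^{-1}-\mathrm{Id}\|\,(1+\max\|F\|)\le\eta/4\qquad\text{on }I^p.\tag{22}$$

*The rows.* The kernel of $Y'^T$ contains $\mathbf 1$, so it has a basis of vectors $\bar a^i\in(0,1]^n$. With $\bar b_i=\langle\bar a^i,Y(0)\rangle>0$, the range of $Y$ is the solution set of the equations $\langle\bar a^i,x\rangle=\bar b_i$. We call these the *ties*. The system contains $J$ copies of each tie. For each $l$ it also contains one *driving row*, which has the entries $a$ on the $l$th block, zeros elsewhere, and right-hand side $b$.

For the version with inequalities, take $J$ copies of each tie in the form $\le$ and $J$ copies in the form $\ge$. Give the driving rows the form that is violated on $\Omega$.

*Coordinates.* Write $\theta=\mathbf 1+\log x$. Let $u=u(\theta)$ minimize $D(Y(u),x)$ over $\{u:Y(u)\ge0\}$, and let $N(\theta)$ be the minimum. The minimizer has $Y(u)>0$, it depends smoothly on $\theta$, and

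$$\nabla\Phi(u)=Y'^T\theta,\qquad\nabla N(\theta)=x-Y(u).\tag{23}$$

In particular, a step on a tie does not change $u$. Put $u^k=u(\theta^k)$. Since $\theta^0=0$, we have $\|u^0\|\le\eta/2$. The set

$$S=\{\theta:\ u(\theta)\in I^p,\ N(\theta)\le N(0)+1\}$$

does not depend on $J$. It is compact, because $Y(I^p)$ is a compact set of positive vectors.

*One sweep.* Let $\theta\in S$. The number $d$ in (3) is a nonexpansive function of $c$. Hence (R1) and (R2) show that a sweep produces

$$\theta^+=\theta+\alpha\sum_iv_ia^i+O(\alpha^2).\tag{24}$$

Here the sum runs over all rows, and $v_i$ lies between $0$ and $\varphi_0(x,a^i,b_i)$. It equals the latter number if $x$ violates row $i$. The $O$-terms are uniform in $\theta\in S$ and in $z$, but may depend on $J$.

Put

$$H(x)=\sum_i|\varphi_0(x,\bar a^i,\bar b_i)|\,|\langle\bar a^i,x\rangle-\bar b_i|.$$

For a tie, $\langle\bar a^i,x-Y(u)\rangle=\langle\bar a^i,x\rangle-\bar b_i$. So (23), (24) and (R2) give

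$$N(\theta^+)\le N(\theta)-\alpha\big(JH(x)-C_1\big)+O(\alpha^2),\qquad\|u^+-u\|\le C_1\alpha+O(\alpha^2),\tag{25}$$

where the constant $C_1>0$ comes from the driving rows and does not depend on $J$.

*The remaining constants.* Choose $\delta\in(0,1/2)$ so small that, on $S\cap\{N\le2\delta\}$, we have $\|x-Y(u)\|\le\eta$, every block $x_{[l]}$ of $x$ lies in $\Omega$, and

$$\Big\|\sum_l\gamma(x_{[l]})L_l'^Ta-F(u)\Big\|\le\eta/4.\tag{26}$$

The continuous function $H$ vanishes only on the range of $Y$, where $N=0$. It therefore has a positive lower bound on $S\cap\{N\ge\delta\}$. Let $\Lambda=1+4C_1N(0)/\eta$, and choose $J$ so that $JH-C_1\ge\Lambda+1$ on that set.

If $\bar\alpha$ is small, (25) shows that a sweep from $S$ moves $u$ by at most $2C_1\alpha$. It decreases $N$ by at least $\Lambda\alpha$ if $N\ge\delta$, and it ends with $N\le2\delta$ otherwise.

Under (19), there is consequently a first index $k_0$ with $N(\theta^{k_0})<\delta$. Indeed, up to that index the sum of the relaxation parameters is at most $N(0)/\Lambda$, so $u$ moves by at most $\eta/2$ and $\theta$ stays in $S$. In particular, $\|u^{k_0}\|\le\eta$.

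From then on $N\le2\delta$ for as long as $u^k\in I^p$. This gives the first inequality in (20). All driving rows are then violated, so by (23) and (24),

$$u^{k+1}-u^k=\alpha_k\nabla^2\Phi(u^k)^{-1}\sum_l\gamma(x^k_{[l]})L_l'^Ta+O(\alpha_k^2).$$

With (22) and (26), this gives the second inequality in (20) if $\bar\alpha$ is small. The vector $Y(0)$ has the last property asserted in the lemma. ∎

If $\gamma$ depended only on $\langle a,y\rangle$, every $F_L$ would be a gradient. The next lemma shows how (21) removes this restriction. Denote the $j$th unit vector by $\iota^j$.

LEMMA 6. *The cone $\mathcal F_p$ contains all affine fields. Moreover, there is a function $\psi\in C^1(I)$, not affine on $[-\frac12,\frac12]$, such that $\psi(u_j)\iota^j\in\mathcal F_p$ for all $p$ and $j$.*

*Proof.* Let $\ell$ be an affine function and choose $w$ with $\langle a,w\rangle=1$. For small $\varepsilon>0$, the maps

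$$L_\pm(u)=\xi\pm\big(\varepsilon\ell(u)h+\varepsilon^2u_jw\big)$$

send $I^p$ into $\Omega$. By (21),

$$\varepsilon^{-3}(F_{L_+}+F_{L_-})(u)=\frac{\gamma(L_+(u))-\gamma(L_-(u))}{\varepsilon}\,\iota^j\longrightarrow\ell(u)\iota^j$$

uniformly as $\varepsilon\to0$. This proves the first assertion.

The function $\gamma$ is not affine on $\Omega$. If it were, it would be a multiple of $\langle a,y\rangle-b$ there, since it vanishes on the part of the boundary where $\langle a,y\rangle=b$. This would contradict (21).

Hence $\gamma$ fails to be affine on some closed segment in $\Omega$, and so on arbitrarily short subsegments of it. Take one whose double about its midpoint still lies in $\Omega$. These properties survive small perturbations. We thus obtain a segment $\xi'+th'$, $t\in I$, in $\Omega$, such that $\langle a,h'\rangle>0$ and $\psi(t)=\gamma(\xi'+th')$ is not affine on $[-\frac12,\frac12]$. For $L(u)=\xi'+u_jh'$ we have $F_L=\langle a,h'\rangle\psi(u_j)\iota^j$. ∎

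Let $\delta>0$ satisfy $\delta|\psi|\le\frac14$ and $\delta|\psi'|\le\frac14$ on $I$. By the contraction principle, the equation

$$G_\delta(r)=r+\delta\psi(G_\delta(r))\tag{27}$$

defines a Lipschitz function $G_\delta:[-\frac12,\frac12]\to[-\frac34,\frac34]$.

LEMMA 7. *The affine functions, together with the functions $G_\delta(\ell(u))$, where $\delta$ is as above and $\ell$ is affine with $|\ell|\le\frac12$ on $I^p$, span a dense subspace of $C(I^p)$.*

The proof is in the Appendix.

THEOREM 2. *A step rule that is not of MART type simulates every continuous field $V:I^p\to\mathbf R^p$, for every $p$. If $\varphi_0$ is real-analytic in $x>0$, the system used for accuracy $\eta$ can be chosen so that some $x>0$ satisfies*

$$|\langle a^i,x\rangle-b_i|\le\eta b_i\qquad\text{for all }i.\tag{28}$$

*Proof.* By Lemma 7, $V$ is within $\eta/4$ of a field

$$V_0(u)+\sum_{l=1}^{p'}G_{\delta_l}(\ell_l(u))\,w^l,$$

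with $V_0$ affine and $w^l\in\mathbf R^p$. For $\Lambda\ge8$, define a field of the variables $(u,t)\in I^{p+p'}$ by

$$\dot u=V_0(u)+\sum_lt_lw^l,\qquad\dot t_l=\Lambda\big(\ell_l(u)-t_l+\delta_l\psi(t_l)\big).\tag{29}$$

By Lemma 6 it belongs to $\mathcal F_{p+p'}$. Simulate it with accuracy $\eta/4$ by Lemma 5, obtaining $(u^k,t^k)$ for $k\ge k_0$. Put $\tau_k=\kappa\alpha_k$, and decrease $\bar\alpha$ so that $\Lambda\tau_k\le\frac12$.

Let $y_l=t_l-G_{\delta_l}(\ell_l(u))$. By (27) and the mean value theorem, the second right-hand side in (29) equals $-\Lambda\lambda y_l$ for some $\lambda\in[\frac34,\frac54]$. Thus $t_l^{k+1}$ is a convex combination of $t_l^k$ and a number of absolute value at most $\frac34+\frac1{3\Lambda}<1$. So the variables $t_l$ cannot leave $I$ while $u$ stays in $I^p$. During that time,

$$\|u^{k+1}-u^k\|\le C\tau_k,\qquad|y_l^{k+1}|\le\big(1-\tfrac34\Lambda\tau_k\big)|y_l^k|+C\tau_k,$$

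where $C$ does not depend on $\Lambda$. With $T_k=\tau_{k_0}+\dots+\tau_{k-1}$, it follows that

$$|y_l^k|\le2\exp\big(-\tfrac34\Lambda T_k\big)+2C/\Lambda.$$

Let $k_1$ be the first index with $T_{k_1}\ge\Lambda^{-1/2}$. Up to that index $u$ moves by at most $2C\Lambda^{-1/2}$. If $\Lambda$ was chosen large enough, then $\|u^k\|\le\eta$ for $k_0\le k\le k_1$, and $\|\sum_ly_l^kw^l\|\le\eta/4$ for $k\ge k_1$ while $u$ stays in $I^p$. Hence (20) holds for $V$, with $k_1$ in place of $k_0$.

In the analytic case, choose the interval $T$ of length at most $\eta b$ at the outset. Then (28) follows from the last assertion of Lemma 5. ∎

The order of the rows enters only the $O$-term in (24). Theorem 2 therefore remains true if the rows are reordered arbitrarily before each sweep.

COROLLARY 1. *For every step rule that is not of MART type, there are a system of equations and an $\bar\alpha>0$ such that* (19) *implies*

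$$\limsup_{k\to\infty}x_1^k-\liminf_{k\to\infty}x_1^k\ge\tfrac15.$$

*There is also such a system of inequalities. For the last three rules of the table in Section 2, these systems can be chosen to satisfy* (28) *with any prescribed $\eta>0$.*

*Proof.* Let $p=2$ and $w=u-(\frac14,0)$. Apply Theorem 2, with $\eta\le\frac1{100}$, to

$$V(u)=(1-16\|w\|^2)w+(-w_2,w_1).$$

The radial component of $V$ exceeds $0.08$ for $\frac18\le\|w\|\le\frac3{16}$, and is less than $-0.08$ for $\frac5{16}\le\|w\|\le\frac38$. For small $\bar\alpha$, (20) therefore keeps $w^k$ in the annulus $\frac18\le\|w\|\le\frac38$, where it starts. In particular, $u^k$ never leaves $I^2$.

In sweep $k$ the polar angle of $w^k$ increases by an amount between $\kappa\alpha_k/2$ and $2\kappa\alpha_k$. Since $\sum\alpha_k=\infty$, the point $w^k$ goes round the annulus infinitely often. For small $\bar\alpha$, the upper and lower limits of $u_1^k$ thus differ by at least $0.24$. The first inequality in (20) finishes the proof. ∎

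We can now state the classification.

THEOREM 3. *For a step rule, used in* (3)–(4) *with $z^0=0$, the following are equivalent.*

(i) *The rule is of MART type.*

(ii) *On every system, $\{x^k\}$ converges for all sufficiently small constant relaxation parameters.*

(iii) *On every system there is an $\bar\alpha>0$ such that $\{x^k\}$ converges whenever $\alpha_k\le\bar\alpha$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.*

*The equivalence also holds if only systems of equations, or only systems of inequalities, are admitted.*

*Proof.* By Theorem 1, (i) implies (ii) and (iii). By Corollary 1, both fail if (i) fails. ∎

COROLLARY 2. *Suppose that a step rule has the form $c=\alpha\hat c$, where $\hat c$ is determined by the function $\Psi-b$ alone and is its exact root whenever $a$ is a zero-one vector. If the rule has property* (ii) *or* (iii), *then it is MART.*

*Proof.* By Theorem 3 the rule is of MART type. Given $x,a,b$, append the entry $1$ to $a$ and the entry $0$ to $x$. This does not change $\Psi$, and so it does not change $\hat c$. Since the rule is of MART type, $\hat c$ is again unchanged when the extended $x$ is replaced by $(0,\dots,0,s)$. The function $\Psi$ is now $s\exp(c)$, which is that of a zero-one row. Hence $\hat c=\log(b/s)$. ∎

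## 5. Conclusions

On feasible systems, MART and Bregman's method have the same limit, and the advantage of MART identified in [6] is the low cost of its step. On infeasible systems, with cyclic control and small relaxation parameters, the difference is qualitative. Both versions of MART satisfy the analog of the theorem of [7], for equations and inequalities alike, and each singles out a definite generalized solution. Bregman's method can be made to follow any vector field, even on nearly consistent data. Within the class (R1)–(R3), the deciding property is whether the step depends, to first order, on anything in $x$ besides $\langle a^i,x\rangle$. An inner loop that improves the root of Bregman's equation thus gives up a convergence guarantee that the first secant step has.

The systems of Section 4 are large, contain repeated rows, and depend on the required accuracy. We do not know the smallest system on which Bregman's method oscillates, or whether it does so for the matrices that occur in tomography. Theorem 1 gives no numerical value for $\bar\alpha$ and makes no assertion about larger relaxation parameters.

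## Appendix

*Proof of Lemma 3.* Run the sweep with the functions $\tilde\varphi_i$. On the set $\|x\|_1\le2M$ they are bounded and equal to $\tilde g_i(\langle a^i,x\rangle)+O(\alpha)$. Also $|d|\le|c|$. By induction over the rows, for small $\alpha$ all steps are $O(\alpha)$, and every $x_j$ stays within a factor $2$ of its initial value. Let $s_i$ be the initial value of $\langle a^i,x\rangle$. Note that $4s_0<b_i$ by (10).

If $s_i\ge s_0$, then $\langle a^i,x\rangle\in[s_0/2,2M]$ at the visit to row $i$, and there $\tilde\varphi_i=\varphi$. If $s_i<s_0$, then the row has the form $\le$ and $z_i=0$. At its visit $\langle a^i,x\rangle<2s_0$, so $\varphi$ and $\tilde\varphi_i$ are both positive, and both give $d=0$. Hence the two sweeps coincide.

It remains to verify (11) at the end of the sweep. This is clear if $s_i\ge2s_0$. If $s_i<2s_0$, then at row $i$

$$c\ge\alpha\big(g_i(4s_0)-O(\alpha)\big)>0.$$

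If the visit is truncated, the row has the form $\le$ and $z_i$ becomes zero. If it is not truncated, the second alternative in (11) cannot have held initially, so $s_i\ge s_0$. Every other row $l$ has $d\ge-\alpha(|g_l(2M)|+O(\alpha))$. By (10), each $\log x_j$ with $a_j^i>0$ then increases over the sweep by at least $\alpha(1-O(\alpha))>0$. Thus $\langle a^i,x\rangle\ge s_0$ at the end. ∎

*Proof of Lemma 7.* Let $\mathcal S$ be the closed span. By (27), $(G_\delta(r)-r)/\delta\to\psi(r)$ uniformly as $\delta\to0$. So $\mathcal S$ also contains the functions $\psi(\ell(u))$.

At least one of $\psi$ and $G_\delta$ is not a polynomial on $(-\frac12,\frac12)$. Indeed, if $\psi$ is a polynomial there, then $P(t)=t-\delta\psi(t)$ has degree at least two. For $|r|<\frac14$ we have $|G_\delta(r)|<\frac12$ and $P(G_\delta(r))=r$, which is impossible for a polynomial $G_\delta$. Call the nonpolynomial function $G$.

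The rest is the argument of [18]. Fix an integer $\nu\ge1$. Some mollification $\hat G$ of $G$, defined on a smaller open interval, has $\hat G^{(\nu)}(r_0)\ne0$ at some point $r_0$. Otherwise $G$ would be a locally uniform limit of polynomials of degree less than $\nu$, and hence a polynomial.

For any $w\in\mathbf R^p$ and small $|\lambda|$, the function $\hat G(r_0+\lambda\langle w,u\rangle)$ is an average of functions $G(\ell(u))$, so it belongs to $\mathcal S$. Differentiating $\nu$ times with respect to $\lambda$ at $0$ shows that $\langle w,u\rangle^\nu\in\mathcal S$. These powers and the constants span all polynomials, so $\mathcal S=C(I^p)$. ∎

## References

[1] G. P. Andrade, R. Frongillo and G. Piliouras, *Learning in matrix games can be arbitrarily complex*, Proc. 34th Conference on Learning Theory, PMLR 134, 2021.

[2] L. M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. and Math. Phys. 7 (1967), 200–217.

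[3] J. Browne and A. R. De Pierro, *A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography*, IEEE Trans. Med. Imaging 15 (1996), 687–699.

[4] C. L. Byrne, *Iterative image reconstruction algorithms based on cross-entropy minimization*, IEEE Trans. Image Process. 2 (1993), 96–103.

[5] C. L. Byrne, *Convergent block-iterative algorithms for image reconstruction from inconsistent data*, IEEE Trans. Image Process. 6 (1997), 1296–1304.

[6] Y. Censor, A. R. De Pierro, T. Elfving, G. T. Herman and A. N. Iusem, *On iterative methods for linearly constrained entropy maximization*, in *Numerical Analysis and Mathematical Modelling*, Banach Center Publ. 24, PWN, Warsaw 1990.

[7] Y. Censor, P. P. B. Eggermont and D. Gordon, *Strong underrelaxation in Kaczmarz's method for inconsistent systems*, Numer. Math. 41 (1983), 83–92.

[8] Y. Censor and G. T. Herman, *Block-iterative algorithms with underrelaxed Bregman projections*, SIAM J. Optim. 13 (2002), 283–297.

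[9] Y. Censor and M. Zaknoon, *Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review*, arXiv:1802.07529.

[10] R. Cominetti, V. Roshchina and A. Williamson, *A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections*, arXiv:1801.03216.

[11] A. R. De Pierro and A. N. Iusem, *A relaxed version of Bregman's method for convex programming*, J. Optim. Theory Appl. 51 (1986), 421–440.

[12] K. Funahashi and Y. Nakamura, *Approximation of dynamical systems by continuous time recurrent neural networks*, Neural Networks 6 (1993), 801–806.

[13] C. Gietl and F. P. Reffel, *Accumulation points of the iterative proportional fitting procedure*, Metrika 76 (2013), 783–798.

[14] R. Gordon, R. Bender and G. T. Herman, *Algebraic reconstruction techniques (ART) for three-dimensional electron microscopy and X-ray photography*, J. Theoret. Biol. 29 (1970), 471–481.

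[15] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. 115 (1966), 271–310.

[16] D. S. Hochbaum and J. G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization*, J. ACM 37 (1990), 843–862.

[17] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952), 263–265.

[18] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks 6 (1993), 861–867.

[19] Z.-Q. Luo and P. Tseng, *On the convergence rate of dual ascent methods for linearly constrained convex minimization*, Math. Oper. Res. 18 (1993), 846–867.

[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton 1970.

[21] S. Smale, *On the differential equations of species in competition*, J. Math. Biol. 3 (1976), 5–7.
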